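# The Exact Regret of Slowly Modulated Bandits and the Limits of Predictive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive sampling was designed for non-stationary environments such as modulated Bernoulli bandits, in which the mean reward of each action $a$ is redrawn with probability $q_a$ at every timestep. We determine how well it performs, and how well any agent can perform, when $q_a=\lambda_a\varepsilon$ and $\varepsilon\to0$. For all finitely supported priors, the optimal regret per timestep is $(c_*+o(1))\sqrt\varepsilon$. We characterize $c_*$ and give it in closed form for two-point priors. When actions cannot tie, predictive sampling and Thompson sampling share another constant $c_{\mathrm{PS}}$, which we also identify. It follows that, in this regime, the known bound for predictive sampling with $K$ actions can be improved by a factor of order $\sqrt{K\log(1/\varepsilon)}$, and by no more in the worst case. On individual instances $c_{\mathrm{PS}}/c_*$ is unbounded, and for discretized uniform priors it is at least of order $\sqrt K$. Finally, unless one action is always optimal, no learning target that is blind to the current reward noise attains $c_*$.

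## 1 Introduction

Predictive sampling (PS), due to Liu, Kuang and Van Roy (2022), draws a plausible sequence of future rewards and selects the action that looks best given that sequence. It is Thompson sampling (TS) with a different *learning target*: future rewards take the place of current mean rewards. In rapidly changing environments this keeps the agent from paying for information that is about to expire.

Liu et al. analyze PS in modulated Bernoulli bandits. For small redraw probabilities, their Theorem 5 bounds the regret per timestep by a quantity of order

$$\sqrt{K\textstyle\sum_a q_a\log(1/q_a)}.\tag{1}$$

Their Theorem 6 exhibits one bandit in which every policy has linear regret. These results leave open whether (1) has the right order and how PS compares with the best policy. Their concluding remarks ask whether PS is near-optimal in some sense, and whether other learning targets are more powerful.

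For stationary bandits, such questions are settled by an exact constant. Lai and Robbins (1985) identified the best coefficient of $\log T$, and TS attains it for Bernoulli rewards (Kaufmann et al., 2012). This paper finds the corresponding constant for slowly changing bandits, and shows that neither TS nor PS attains it.

Where does regret come from when changes are rare? A change in the action being played is noticed almost at once. A neglected action, however, may become optimal unnoticed, so it must be tested from time to time. The cost of these tests and the cost of late discovery are both of order $\sqrt\varepsilon$. We show that at this scale the bandit separates into one monitoring problem per action.

The main contributions are as follows.

1. We prove an instance-dependent lower bound for all policies, and construct a policy that matches it, including the constant (Theorem 1).
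2. We find the exact constant of PS and TS (Theorem 2). It gives the bound $(12+o(1))\sqrt{\sum_aq_a}$ in place of (1), and no policy improves on this order in the worst case (Theorem 3).
3. We show that PS can lose an unbounded factor against the optimal policy (Section 3 and Theorem 4), and that changing the learning target cannot close the gap (Theorem 5).

**Structure of the paper.** Section 2 reviews related work, and Section 3 works through a coin-tossing example. Section 4 states the model. Section 5 determines the optimal regret, Section 6 treats PS and other learning targets, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

**Non-Stationary Bandit Learning.** Square-root regret rates for abruptly changing bandits go back to Auer et al. (2002) and Garivier and Moulines (2011). Slivkins and Upfal (2008) study steady-state regret under Brownian drift. The model considered here extends one of Mellor and Shapiro (2013). We know of no earlier determination of the optimal constant in it.

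**Information-Theoretic Analysis.** Building on Russo and Van Roy (2016), Min and Russo (2023) bound the regret of TS by the entropy rate of the optimal action, and prove a worst-case lower bound. They observe that in modulated bandits their information term is roughly $K$ times smaller than the one behind (1), and that their analysis does not apply to PS. Theorem 3 removes this factor for PS in the slow limit, along with the logarithm present in both analyses. Russo and Van Roy (2018) and Song et al. (2026) give examples in which TS fails because one action reveals information about others. Our actions are independent.

**Change Detection with Controlled Sampling.** Our monitoring problem is a relative of the problems of Assaf (1988), Assaf and Ritov (1989), Yakir (1996), and Banerjee and Veeravalli (2012). Those works seek to declare a single change under a sampling constraint. The ideas of sampling above a posterior threshold and of alternating idle periods with sequential tests come from that literature. Our closed form uses the optimal stopping method of Darling et al. (1972) and Mordecki (2002), together with an identity of Spitzer (1956). The constraint that we exploit for learning targets is the obedience condition of Bayesian persuasion (Kamenica and Gentzkow, 2011).

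## 3 Motivation

The reasoning in this section is informal. The rates in (2) follow rigorously from Theorems 1 and 2 and Propositions 1 and 2.

### 3.1 Tossing a Coin That Is Rarely Replaced

Consider two coins. The first has a known bias $v\in(0,1)$. The second has bias $0$ or $1$. At each timestep it is replaced with probability $q$ by a coin whose bias is equally likely to be $0$ or $1$. With $v=0.99$, this is Example 1 of Liu et al.

Suppose that $q$ is small and that the second coin has bias $0$, which is the case half of the time. Tossing it every $\tau$ timesteps costs about $v/\tau$ per timestep in tests and $(1-v)q\tau/4$ in late discovery. The best $\tau$ balances the two terms. PS instead tosses it with probability about $q\tau/2$ when $\tau$ timesteps have passed since the last toss, whatever $v$ is. The regrets per timestep are asymptotically

$$\tfrac12\sqrt{v(1-v)q}\ \text{ for the optimal policy},\qquad \tfrac12\sqrt{q/\pi}\ \text{ for PS}.\tag{2}$$

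The ratio is about $5.67$ at $v=0.99$, and diverges as $v$ approaches $0$ or $1$.

### 3.2 Another Learning Target Does Not Close the Gap

Even at $v=1/2$ the ratio is $2/\sqrt\pi>1$, because PS tests at irregular times. A sampling agent tosses the second coin only if its sample lifts that coin's conditional mean to at least $v$. By Markov's inequality, this has probability at most about $q\tau/(2v)$. So the agent cannot test on a deadline, and sometimes waits much too long.

## 4 Models and Definitions

There are $K\ge2$ independent actions. Action $a$ has a prior $\nu_a$ with finite support $Z_a\subset[0,1]$. Its mean $\theta_{t,a}$ has law $\nu_a$, and between timesteps it is redrawn from $\nu_a$ with probability $q_a=\lambda_a\varepsilon$, where $\lambda_a>0$. Given the means, the rewards $R_{t,a}\sim\mathrm{Bernoulli}(\theta_{t,a})$ are independent. The agent knows the model. It selects $A_t$ using the history $H_{t-1}$ of past actions and observed rewards.

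Write $V_t=\max_a\theta_{t,a}$, $V_{t,-a}=\max_{b\ne a}\theta_{t,b}$, and $\ell_z(r)=z^r(1-z)^{1-r}$ for $r\in\{0,1\}$. We drop $t$ when it is immaterial. The bandit *has no ties* if the supports $Z_a$ are pairwise disjoint. In that case $a^*(\theta)$ denotes the optimal action.

The priors and the $\lambda_a$ are fixed, and $\varepsilon\to0$. **All asymptotic statements are uniform over horizons $T\ge1/\varepsilon$ and over the policies concerned.**

Define

$$\mathrm{Regret}(T;\pi)=\sum_{t=1}^T\mathbb E[V_t-\theta_{t,A_t}].$$

The foresight regret of Liu et al. replaces $V_t$ by $\max_a\mathbb E[R_{t,a}\mid R_{t+1:\infty}]$. Their hindsight regret replaces it by $\max_a\mathbb E[R_{t,a}\mid R_{1:t-1}]$. By the next lemma, proved in Appendix A, our theorems hold for all three notions.

**Lemma 1.** *The three regrets differ by $O(T\varepsilon\log(1/\varepsilon))$.*

## 5 The Optimal Regret

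### 5.1 A Monitoring Problem

Fix an action $a$, its current mean $y\in Z_a$, and the current best mean $v\ge y$. Set

$$\gamma=v-y,\qquad Z^+=\{z\in Z_a:z>v\},\qquad \nu^+=(\nu_a(z))_{z\in Z^+}.$$

For $x\in\mathbb R_+^{Z^+}$, let $|x|=\sum_zx_z$ and $u(x)=\sum_z(z-v)x_z$. Put $U=u(\nu^+)$ and $\sigma=\sqrt{|\nu^+|}$.

Let $Y_1,Y_2,\dots$ be independent $\mathrm{Bernoulli}(y)$ variables. Define likelihood ratios $\xi_n(z)=\ell_z(Y_n)/\ell_y(Y_n)$ and $\Lambda_n(z)=\xi_1(z)\cdots\xi_n(z)$, with $\Lambda_0=1$.

**Definition 1 (Schedule).** A schedule consists of waits $d_0,\dots,d_N\ge0$ separated by $N$ instantaneous tests, where $\mathbb EN<\infty$. Both $d_n$ and the event $\{N=n\}$ are determined by $Y_{1:n}$ and an independent random seed. The state $x(s)$ starts at $0$, moves with velocity $\nu^+$ during waits, and is multiplied coordinatewise by $\xi_n$ at the $n$-th test. The length and cost are

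$$D=\sum_{n=0}^Nd_n,\qquad \mathrm{Cost}=\gamma N+\int_0^Du(x(s))\,ds.$$

One unit of time represents $q_a^{-1/2}$ timesteps, and $\sqrt{q_a}\,x_z$ represents the odds that the mean has moved to $z$. Let $J(L)$ be the infimum of $\mathbb E\,\mathrm{Cost}$ over schedules with $D=L$.

**Lemma 2.** *The limit $\rho_a(y,v)=\lim_{L\to\infty}J(L)/L$ exists and equals $\sup_LJ(L)/L$. It is zero if $Z^+$ is empty. Otherwise, with $\Delta=\min Z^+-y$,*

$$\sqrt{2\gamma U}\le\rho_a(y,v)\le4\sqrt{\gamma U}/\Delta.$$

The proof is in Appendix A.

### 5.2 Matching Lower and Upper Bounds

**Theorem 1.** *Let $c_*=\sum_a\sqrt{\lambda_a}\,\mathbb E[\rho_a(\theta_a,V)]$. Every policy satisfies*

$$\mathrm{Regret}(T;\pi)\ge(c_*-o(1))\sqrt\varepsilon\,T,$$

*and there are policies $\pi_\varepsilon$ with $\mathrm{Regret}(T;\pi_\varepsilon)\le(c_*+o(1))\sqrt\varepsilon\,T$.*

The two halves are proved in Appendices B and C. In a bandit with no ties, $c_*>0$ unless one action is always optimal. To see this, apply Lemma 2 to the action with the largest possible mean.

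When each prior has at most two points, the next result makes $c_*$ explicit. It is proved in Appendix D.

**Proposition 1.** *If $y<v$ and $Z^+=\{z\}$, then*

$$\rho_a(y,v)=\kappa\sqrt{2(v-y)(z-v)\nu_a(z)},\qquad \kappa=\exp\Big(\sum_{n\ge1}\frac1{2n}\,\mathbb E\big[1-(1-\Lambda_n(z))_+^2\big]\Big).$$

The factor $\kappa$ is the price of noise. For $y=0$ it equals $\sqrt{(2-z)/z}$, so it is $1$ for the coins of Section 3.

## 6 Regret Analyses for Sampling Agents

Throughout this section the bandit has no ties, and TS has learning target $\theta_t$.

### 6.1 The Exact Regret of PS

In the limit, PS tests at rate $|x|$. Let $\mathsf Pf(x)=\mathbb E f\big((x_z\xi_1(z))_z\big)$. A stationary law $\mu$ of the resulting process satisfies

$$\int\big[\nu^+\!\cdot\nabla f(x)+|x|\,(\mathsf Pf(x)-f(x))\big]\,\mu(dx)=0\tag{3}$$

for all compactly supported $C^1$ functions $f$ on the closed orthant.

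**Theorem 2.** *Suppose that $\mathbb P(\theta_a=y,V=v)>0$, $y<v$ and $Z^+\neq\emptyset$. Then exactly one probability measure $\mu$ with finite first moment satisfies (3). Set $\rho^{\mathrm{PS}}_a(y,v)=\int\sum_z(z-y)x_z\,\mu(dx)$ for these triples $(a,y,v)$, and zero for all others. Both PS and TS have regret*

$$(c_{\mathrm{PS}}+o(1))\sqrt\varepsilon\,T,\qquad c_{\mathrm{PS}}=\sum_a\sqrt{\lambda_a}\,\mathbb E[\rho_a^{\mathrm{PS}}(\theta_a,V)].$$

**Proposition 2.** *For the triples in Theorem 2, $\sqrt{2/\pi}\,\gamma\sigma\le\rho_a^{\mathrm{PS}}(y,v)\le12\sigma$. If $Z^+=\{z\}$, then*

$$\rho^{\mathrm{PS}}_a(y,v)=\frac{(z-y)\sqrt{2\nu_a(z)}}{\mathbb E\big[(\sum_{n\ge0}E_n\Lambda_n(z)^2)^{-1/2}\big]},$$

*where the $E_n$ are standard exponential variables, independent of each other and of the $Y_n$.*

Both results are proved in Appendix E. With two-point priors, the optimal rate depends on the geometric mean of the cost $v-y$ of a test and the gain $z-v$ from a discovery. The rate of PS depends on their sum.

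### 6.2 How Far the Known Bound Can Be Improved

**Theorem 3.** *For all priors,*

$$c_{\mathrm{PS}}\le12\sum_a\sqrt{\lambda_a\,\mathbb P(a^*(\theta)=a)}\le12\sqrt{\textstyle\sum_a\lambda_a}.$$

*For every $K\ge2$ and every $(\lambda_a)$, there are priors with $c_*\ge\frac19\sqrt{\sum_a\lambda_a}$.*

So the worst-case constant of PS is within an absolute factor of the best possible. This fails instance by instance, even for the most familiar prior.

**Theorem 4.** *Let $K\ge14$ and $\lambda_a=1$. For $a=1,\dots,K$, let $\nu_a$ be uniform on $\{j/K+a/K^2:0\le j<K\}$. Then $c_*\le24$ and $c_{\mathrm{PS}}\ge\sqrt K/14$.*

The offsets $a/K^2$ only serve to prevent ties. Both theorems are proved in Appendix F.

### 6.3 No Learning Target Is Optimal

**Definition 2 (Sampling Agent).** A learning target is a sequence of random variables $\chi_t$ with $\chi_t\perp R_t\mid(H_{t-1},\theta_t)$. Its sampling agent draws $\hat\chi_t$ from the law of $\chi_t$ given $H_{t-1}$. It then selects an action maximizing $\mathbb E[R_{t,a}\mid H_{t-1},\chi_t=\cdot\,]$ evaluated at $\hat\chi_t$.

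The condition says that the target does not reveal the noise in the current rewards. It allows any randomized function of the history, the whole path of means, and the rewards at other times. In particular, it covers TS, PS, finite-lookahead PS, and the target $(a^*(\theta_s))_{s>t}$ of future optimal actions. The target may be tuned to the priors and to $\varepsilon$.

**Theorem 5.** *If no action is always optimal, there is $c'>c_*$, depending only on the priors and the $\lambda_a$, such that every sampling agent has regret at least $(c'-o(1))\sqrt\varepsilon\,T$.*

The proof is in Appendix G.

## 7 Concluding Remarks

In slowly modulated bandits, PS tests each action at a rate proportional to $\sqrt{q_a}$, which is the right dependence on how long information lasts. Its losses have other sources. It does not weigh the cost of a test against the gain from a discovery, and no sampling agent can time its tests.

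Our results fix $K$ and finitely supported priors before letting $\varepsilon\to0$, and the error terms are not uniform over priors. Beyond two-point priors, $c_*$ is characterized by a control problem that we have not solved in closed form. We have also not determined the best constant attainable by a learning target.

## References

Assaf, D. (1988). A dynamic sampling approach for detecting a change in distribution. *Annals of Statistics*, 16(1):236–253.

Assaf, D. and Ritov, Y. (1989). Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model. *Annals of Statistics*, 17(2):793–800.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Banerjee, T. and Veeravalli, V. V. (2012). Data-efficient quickest change detection with on–off observation control. *Sequential Analysis*, 31(1).

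Darling, D. A., Liggett, T., and Taylor, H. M. (1972). Optimal stopping for partial sums. *Annals of Mathematical Statistics*, 43(4).

Garivier, A. and Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.

Hairer, M., Mattingly, J. C., and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields*, 149.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, 101(6).

Kaufmann, E., Korda, N., and Munos, R. (2012). Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22.

Liu, Y., Kuang, X., and Van Roy, B. (2022). Non-stationary bandit learning via predictive sampling. arXiv:2205.01970. Numbering follows the revised version.

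Mellor, J. and Shapiro, J. (2013). Thompson sampling in switching environments with Bayesian online change detection. *AISTATS*.

Min, S. and Russo, D. (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.

Mordecki, E. (2002). Optimal stopping and perpetual options for Lévy processes. *Finance and Stochastics*, 6.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30.

Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research*, 66(1):230–252.

Slivkins, A. and Upfal, E. (2008). Adapting to a changing environment: the Brownian restless bandits. *COLT*.

Song, Y., Russo, A., and Pacchiano, A. (2026). Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82.

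Yakir, B. (1996). Dynamic sampling policy for detecting a change in distribution, with a probability bound on false alarm. *Annals of Statistics*, 24(5):2199–2214.

## A Preliminaries: Proofs of Lemmas 1 and 2

We use the following notation throughout the appendix.

- $Q=\sum_aq_a$ and $\delta=\varepsilon\log(1/\varepsilon)$.
- $\langle X\rangle=T^{-1}\sum_{t\le T}\mathbb EX_t$.
- $g\le1$ is the smallest distance between distinct points of $\bigcup_aZ_a$.
- $\beta<1$ is the largest value of $\sum_r\sqrt{\ell_z(r)\ell_{z'}(r)}$ over such points $z\neq z'$. Thus $\mathbb E\xi_n(z)\le1$ and $\mathbb E\sqrt{\xi_n(z)}\le\beta$.
- $p_{t,a}(z)=\mathbb P(\theta_{t,a}=z\mid H_{t-1})$ and $e_{t,a}=1-\max_zp_{t,a}(z)$. "The mode" is a fixed choice of maximizer.

Given $H_{t-1}$, the means are independent across actions. Each posterior is updated by Bayes' rule if its action is selected, and then by the *transition* $p\mapsto(1-q_a)p+q_a\nu_a$. Constants $C$ do not depend on $\varepsilon$, $T$ or $L$.

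**Proof of Lemma 1.** By Hoeffding's inequality there is $n_0=O(\log(1/\varepsilon))$ with the following property. For $z\in Z_a$, the average of $n_0$ independent $\mathrm{Bernoulli}(z)$ samples, rounded to $Z_a$, equals $z$ with probability at least $1-\varepsilon^2$. Rounding the averages of $R_{t+1:t+n_0}$ therefore gives an estimate $\tilde\theta_t$ with

$$\mathbb P(\tilde\theta_t\ne\theta_t)\le K\varepsilon^2+Qn_0=O(\delta).\tag{4}$$

The expected foresight benchmark is $\mathbb E\max_a\mathbb E[\theta_{t,a}\mid R_{t+1:\infty}]$. It lies between $\mathbb EV_t-\mathbb P(\tilde\theta_t\ne\theta_t)$ and $\mathbb EV_t$. The same argument with past rewards handles the hindsight benchmark for $t>n_0$, and $n_0=O(\delta T)$. ∎

**Proof of Lemma 2.** Split a schedule of length $L+L'$ at time $L$ and reset its state to zero there. This does not raise the cost, and given the first part, the second is a schedule of length $L'$. So $J$ is nonnegative and superadditive, which gives the first claim.

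For the lower bound,

$$\mathrm{Cost}\ge\sum_{n=0}^N(\gamma+Ud_n^2/2)-\gamma\ge\sqrt{2\gamma U}\,D-\gamma.$$

For the upper bound, alternate waits of length $d$ with batches of tests. A batch ends when its running sum of $Y_i-y-\Delta/2$ first falls to $-1/(4\Delta)$ or below. By Wald's identity, its expected size is at most $5/(2\Delta^2)$.

If the samples were $\mathrm{Bernoulli}(z)$ with $z\in Z^+$, then $\exp(-4\Delta\cdot\text{sum})$ would be a supermartingale, by Hoeffding's lemma. The batch would then end with probability at most $1/e$. By a change of measure, the product of the $\xi_i(z)$ over a batch has expectation at most $1/2$.

Hence $\mathbb Eu(x)\le Ud$ at the start of each wait, and $\rho_a\le5\gamma/(2\Delta^2d)+3Ud/2$. Take the infimum over $d$. ∎

We will need a version of the lower bound for random lengths, with a penalty for waiting too long. Write $\rho=\rho_a(y,v)$.

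**Lemma 3.** *There is a function $0\le\omega(L)=o(L)$ such that every schedule with $D\le L$ satisfies*

$$\mathbb E\,\mathrm{Cost}\ge\rho\,\mathbb ED+\mathbb E\int_0^D(u(x(s))-\rho)_+\,ds-\omega(L).$$

*Proof.* We first prove the inequality without the integral. Let $\eta=L^{-1/3}$ and extend the schedule in two stages.

First, test until $|x|\le\eta$. Optional stopping gives $\mathbb Ex_z(D)\le L$. So more than $n$ tests are needed with probability at most $\beta^n|Z^+|\sqrt{L/\eta}$, and this stage has expected cost $O(L^{2/3})$.

Second, follow a schedule of length $\lceil L-D\rceil$ whose expected cost from state zero is at most $\rho\lceil L-D\rceil+1$, and cut it off at total time $L$. The dynamics are linear and $u(x)\le|x|$. By optional stopping, the leftover state adds at most $\eta L$ to the expected cost. Thus

$$J(L)\le\mathbb E\,\mathrm{Cost}+\rho(L-\mathbb ED)+O(L^{2/3}+1),$$

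and $J(L)=\rho L-o(L)$ gives the claim.

Now delete from each wait the part on which $u(x(s))>\rho$. This is a final segment, determined when the wait begins, so the result is a schedule. Its state is no larger at corresponding times. Its cost is therefore lower by at least $\int_{\{u>\rho\}}u\,ds$, and its length is lower by $\int_{\{u>\rho\}}ds$. Apply the first part to it. ∎

## B Regret Lower Bound: Proof of the First Half of Theorem 1

If $c_*=0$ there is nothing to prove. Otherwise, fix a state $s^\circ\in\prod_aZ_a$ and an action $a^\circ$ with $s^\circ_{a^\circ}<\max_b s^\circ_b<\max Z_{a^\circ}$. Let $\rho^\circ$ and $U^\circ$ belong to the corresponding monitoring problem. Define

$$B=\frac{2(\rho^\circ+1)}{U^\circ\sqrt{\lambda_{a^\circ}}},\qquad W'=\lceil B/\sqrt\varepsilon\rceil,\qquad \mathcal G_t=\{\theta_t=s^\circ,\ A_i\ne a^\circ\text{ for }t\le i<t+W'\}.$$

We prove a stronger statement, which is used again in Appendix G.

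**Lemma 4.** *Every policy satisfies* $\mathrm{Regret}(T;\pi)\ge\big(c_*+\sqrt{\lambda_{a^\circ}}\,\langle\mathbf 1_{\mathcal G}\rangle-o(1)\big)\sqrt\varepsilon\,T$.

*Proof.* Fix a large $L$, and divide time into windows of $W=\lfloor L/\sqrt\varepsilon\rfloor$ timesteps. Number the timesteps of one window $1,\dots,W$. Condition on the earlier history and on the mean vector $s$ at the preceding timestep, extending the means to time $0$ for the first window. Let $v=\max_as_a$. Let $\mathbb E_0$ denote expectation given also that no redraw occurs in the window. That event has probability $P_0\ge1-QW$.

Consider the event that the only redraw moves action $a$ to $z>v$ just before timestep $j$. It has probability at least $P_0q_a\nu_a(z)$. On it, each timestep $i\ge j$ with $A_i\ne a$ incurs regret at least $z-v$. By a change of measure, the conditional probability that $A_i\ne a$ is at least $\mathbb E_0[\mathbf 1\{A_i\ne a\}\Lambda^a_{j,i}(z)]$, where

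$$\Lambda^a_{j,i}(z)=\prod_{j\le k<i,\ A_k=a}\frac{\ell_z(R_{k,a})}{\ell_{s_a}(R_{k,a})}.$$

These events are disjoint. If $N_a$ counts the selections of $a$, the regret of the window is thus at least

$$P_0\sum_a\mathbb E_0\Big[(v-s_a)N_a+q_a\sum_{i:A_i\ne a}\ \sum_{j\le i}\ \sum_{z>v}(z-v)\nu_a(z)\Lambda^a_{j,i}(z)\Big].\tag{5}$$

Fix $a$ with $s_a<v$. Regard each selection of $a$ as a test, and each other timestep as a wait of $\sqrt{q_a}$. Under $\mathbb E_0$ this is a schedule, whose seed consists of the other rewards and the agent's randomization. Its length is $\sqrt{q_a}(W-N_a)\le\sqrt{\lambda_a}L$.

During waiting timestep $i$ we have $x_z\le\sqrt{q_a}\,\nu_a(z)\sum_{j\le i}\Lambda^a_{j,i}(z)$. So the bracket in (5) is at least the cost of this schedule. Since $N_a\le\mathrm{Cost}/g$, Lemma 3 gives

$$(1+O(\sqrt\varepsilon))\,\mathbb E_0\mathrm{Cost}\ge\rho_a(s_a,v)\sqrt{q_a}\,W+\mathbb E_0\!\int(u-\rho_a)_+\,ds-\omega(\sqrt{\lambda_a}L).$$

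Actions with $s_a=v$ have $\rho_a=0$ and can be dropped.

Suppose that no redraw occurs, that $\mathcal G_t$ holds, and that its $W'$ timesteps lie in the window. During the last of them, action $a^\circ$ has $u\ge U^\circ\sqrt{q_{a^\circ}}(W'-1)\ge\rho^\circ+1$ for small $\varepsilon$. This timestep adds at least $\sqrt{q_{a^\circ}}$ to the integral. Averaging over the conditioning, the regret of the window is at least

$$(1-o(1))\Big[c_*\sqrt\varepsilon\,W+\sqrt{q_{a^\circ}}\Big(\sum_{t\in\text{window}}\mathbb P(\mathcal G_t)-W'-QW^2\Big)\Big]-\omega'(L),$$

where $\omega'(L)=o(L)$ does not depend on $\varepsilon$. Sum over the complete windows and divide by $\sqrt\varepsilon\,T$. Since $W/T\to0$, the total error is at most $o(1)+(CB+\omega'(L))/L$. As $L$ is arbitrary, the lemma follows. ∎

## C An Optimal Policy: Proof of the Second Half of Theorem 1

Fix $L\ge1$. Let $W=\lfloor L/\sqrt\varepsilon\rfloor$, $\eta=L^{-1/3}$ and $M=\lceil\varepsilon^{-1/8}\rceil$. In each window of $W$ timesteps, the policy proceeds as follows.

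1. **Verify.** For each action $a$ in turn, select it while $e_{t,a}>\eta\sqrt\varepsilon$, at most $M$ times. Then record its mode $\hat s_a$. Let $c$ maximize $\hat s_c$, and put $v=\hat s_c$.
2. **Monitor.** For each $a\ne c$, take a schedule for $(a,\hat s_a,v)$ of length $\sqrt{\lambda_a}L$ and expected cost at most $\rho_a\sqrt{\lambda_a}L+1$. In round $k=1,2,\dots$, perform the tests that each schedule places in $[(k-1)\sqrt{q_a},k\sqrt{q_a})$, and then select $c$ once. Raise an alarm if any of the following occurs:
   - some action has been tested $M$ times;
   - a test outcome is impossible under $\hat s$;
   - one of the successive blocks of $n_0$ selections of $c$ has a rounded average other than $v$.
3. **Recover.** After an alarm, select each action $n_0$ times. Then play the action with the best rounded average until the window ends.

**Verification.** For a posterior $p$ of one action, let $\Psi=\sum_{z\ne z'}\sqrt{p(z)p(z')}$. Then $\sqrt e\le\Psi\le C\sqrt e$. An observation multiplies $\Psi$ by at most $\beta$ in expectation, and a transition adds at most $C\sqrt\varepsilon$. So, while $e>\eta\sqrt\varepsilon$ and for small $\varepsilon$, each selection contracts $\Psi$ in expectation by $\beta'=(1+\beta)/2$.

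If $e_0$ is the error when the action's turn begins, then

$$\mathbb P(\text{the threshold is not met within }n\text{ selections})\le C\beta'^{\,n}\sqrt{\mathbb Ee_0/(\eta\sqrt\varepsilon)}.\tag{6}$$

Call $\hat s$ *correct* if it equals the mean vector when monitoring begins. Taking $n=M$ in (6), and allowing for a redraw during verification, shows that $\hat s$ is incorrect with probability at most $K\eta\sqrt\varepsilon+o(\sqrt\varepsilon)$. This contributes at most $K\eta L+o(1)$ to the regret of the window.

In every window but the first, the previous estimate is available, so $\mathbb Ee_0\le CL\sqrt\varepsilon$. Summing (6) over $n$ bounds the expected length of verification by $CL^{2/3}$. In the first window its length is at most $KM=o(\sqrt\varepsilon\,T)$.

**Monitoring and recovery.** Condition on $\hat s$ being correct, and consider the later redraws in the window.

*No redraw.* Tests cost at most $\sum_{a\neq c}(v-\hat s_a)\mathbb EN_a$, where $N_a$ is the number of tests in the schedule of $a$. An alarm has probability at most $\sum_a\mathbb EN_a/M+W\varepsilon^2=O(\varepsilon^{1/8})$. Recovery costs at most $Kn_0+KW\varepsilon^2$, so it contributes $o(1)$.

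*Negligible cases.* The following three events each have probability $o(\sqrt\varepsilon)$, and so contribute $o(1)$:

- two or more redraws, with probability at most $(QW)^2$;
- a first redraw after an alarm, with probability $O(\varepsilon^{1/8}QW)$;
- a redraw immediately after a test, with probability at most $QKM$.

*One redraw, just before some round.* This has probability $O(\sqrt\varepsilon)$, so the $O(M)$ expected regret of tests and recovery contributes $o(1)$. If the redraw changes the mean of $c$, an alarm follows within $2n_0$ rounds with probability at least $1-\varepsilon^2$, and the contribution is again $o(1)$. Otherwise, selecting $c$ incurs regret only if some $a\ne c$ has moved to a value $z>v$.

To bound this last term, suppose that tests of $a$ before schedule time $r$ have mean $\hat s_a$ and later tests have mean $z$. Let $\phi_z(r,s)$ be the probability that the schedule reaches time $s$ after finitely many tests, none with an outcome impossible under $\hat s_a$. With $h=\sqrt{q_a}$, the term is at most

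$$\sum_{z>v}(z-v)\nu_a(z)\,h^2\sum_{1\le j\le k\le W}\phi_z((j-1)h,kh).\tag{7}$$

The function $\phi_z$ lies in $[0,1]$ and is nonincreasing in $s$. By coupling, $|\phi_z(r,s)-\phi_z(r',s)|$ is at most the probability, when the mean stays at $\hat s_a$, of a test in $[r,r')$. Hence

$$h^2\sum_{j\le k}\phi_z((j-1)h,kh)\le\iint_{0<r<s<\sqrt{\lambda_a}L}\phi_z(r,s)\,dr\,ds+h^2W(1+\mathbb EN_a).$$

By a change of measure, $\phi_z(r,s)$ is the expected product of the $\xi_n(z)$ over the tests in $[r,s)$. So (7) is at most $\mathbb E\int u(x(s))\,ds+o(1)$. Together with the cost of tests, this is the expected cost of the schedule, up to $o(1)$.

The law of $\hat s$ converges to that of $\theta$. Each window after the first therefore has regret at most $c_*L+CL^{2/3}+o(1)$, and

$$\mathrm{Regret}(T;\pi)\le(c_*+CL^{-1/3}+o(1))\sqrt\varepsilon\,T.$$

Letting $L$ grow sufficiently slowly as $\varepsilon\to0$ completes the proof. ∎

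## D A Single Alternative: Proof of Proposition 1

The scalar $w=u(x)$ grows at rate $U$ during waits, and is multiplied by $\xi$ at a test. Let $\mathbb E_z$ denote expectation when the $Y_n$ have mean $z$. Under this law $\Lambda_n\to\infty$, and $\xi=\infty$ is possible if $y=0$. Define

$$I'=\inf_{n\ge1}\Lambda_n,\qquad I=\min(1,I'),\qquad \rho_0^2=\frac{2\gamma U}{\mathbb E_zI\cdot\mathbb E_z(1-1/I')_+},\qquad b=\rho_0\,\mathbb E_zI.$$

Note that $I'$ has the law of $\xi_1$ times an independent copy of $I$. Let $h(0)=0$ and

$$h'(w)=\frac{\rho_0}U\,\mathbb E_z(1-wI/b)_+.$$

**Waiting.** Since $I\le1$, we have $Uh'(w)+w-\rho_0\ge0$, with equality for $w\le b$.

**Testing.** Let $F(w)=\gamma+\mathbb Eh(w\xi)-h(w)$. For $w>0$, a change of measure gives

$$F'(w)=-\frac{\rho_0}U\,\mathbb E_z\big[(1-wI/b)_+-(1-wI'/b)_+\big]\le0.$$

The bracket vanishes for $w\ge b$, and its integral over $w$ is $\frac b2(1-1/I')_+$. As $F(0)=\gamma$, the choice of $\rho_0$ gives $F\ge0$, with equality for $w\ge b$.

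**Verification.** Stop a schedule of length $L$ after at most $n$ tests, so that all variables are bounded. The two inequalities give

$$\mathbb E[\text{cost so far}]+\mathbb Eh(w)\ge\rho_0\,\mathbb E[\text{time so far}].\tag{8}$$

Under $\mathbb E_z$, the process $1/\Lambda_n$ is a supermartingale, so $\mathbb P_z(I<r)\le r$. This yields $h(w)\le C\log(1+w)$. Also $\mathbb Ew\le UL$. Letting $n\to\infty$ in (8) gives $J(L)\ge\rho_0L-O(\log L)$.

For the schedule that tests exactly when $w\ge b$, (8) is an equality. Since $h\ge0$, this schedule has $\mathbb EN<\infty$ and expected cost at most $\rho_0L$. Thus $\rho_a=\rho_0$.

**Evaluation.** If $y=0$, direct computation gives $\mathbb E_zI=1/(2-z)$ and $\mathbb E_z(1-1/I')_+=z$. This matches the stated formula, in which $\Lambda_n=(1-z)^n$.

If $y>0$, we use Spitzer's (1956) identity. For a random walk $S_n$ with $\sum_nn^{-1}\mathbb P(S_n<0)<\infty$, it states that $\inf_{n\ge0}S_n$ is compound Poisson with Lévy measure $\sum_nn^{-1}\mathbb P(S_n\in\cdot\,,S_n<0)$. With $S_n=\log\Lambda_n$ it gives, for real $t$,

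$$\mathbb E_zI^t=\exp\sum_nn^{-1}\mathbb E_z[\min(1,\Lambda_n)^t-1].$$

For $0<t<1$, put $m=\mathbb E_z\xi^{-t}<1$. Using $1-m=\exp(-\sum_nm^n/n)$,

$$\mathbb E_z(1-I'^{-t})_+=\mathbb E_z[I^{-t}-I'^{-t}]=(1-m)\,\mathbb E_zI^{-t}=\exp\Big(-\sum_nn^{-1}\mathbb E_z\min(1,\Lambda_n^{-t})\Big).$$

Let $t\uparrow1$, dominating the minimum by $\Lambda_n^{-1/2}$. Multiply the result by $\mathbb E_zI$ and use

$$\mathbb E_z\big[(1-\Lambda_n)_++\min(1,1/\Lambda_n)\big]=\mathbb E\big[1-(1-\Lambda_n)_+^2\big].$$

This gives $\mathbb E_zI\cdot\mathbb E_z(1-1/I')_+=\kappa^{-2}$. ∎

## E The Regret of PS: Proofs of Theorem 2 and Proposition 2

### E.1 Uniqueness and Properties of the Stationary Law

Let $\mu$ be a probability measure with finite first moment that satisfies (3). Existence is shown in Section E.2. For compactly supported $\psi\in C^1$, set

$$\mathsf K\psi(x)=\int_0^\infty\psi(x+s\nu^+)\,e^{-s|x|-\sigma^2s^2/2}\,ds.$$

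The function $f=\mathsf K\psi$ is $C^1$ with compact support in the orthant, and $\nu^+\!\cdot\nabla f=|x|f-\psi$. Writing $\hat\mu(dx)=|x|\mu(dx)$, equation (3) gives

$$\mu=\hat\mu\,\mathsf P\mathsf K.\tag{9}$$

Multiplying (9) by $|x|$ shows that $\hat\mu$ is invariant for the following Markov chain. Multiply the state by $\xi$ to obtain $x$. Then add $\tau\nu^+$, where $\mathbb P(\tau>s)=e^{-s|x|-\sigma^2s^2/2}$. Note that $\mathbb E\tau\le\sqrt{\pi/2}/\sigma$.

**Uniqueness.** We use asymptotic coupling, as in Hairer et al. (2011). Run two copies of the chain with the same $\xi_n$. If their states after multiplication have $|x|\le|x'|$, take $\tau'$ to be the minimum of $\tau$ and an independent exponential variable of rate $|x'|-|x|$. By Jensen's inequality, $\tau=\tau'$ with probability at least $e^{-C\|x-x'\|_1}$.

While the waits agree, coordinate $z$ of the difference is $\Lambda_n(z)$ times its initial value. Moreover $\sum_n\Lambda_n(z)<\infty$ almost surely, because $\mathbb E\sqrt{\Lambda_n(z)}\le\beta^n$. So, from any two starting points, the distance between the copies tends to zero with positive probability.

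Two distinct ergodic invariant laws would be separated by a bounded Lipschitz function. Birkhoff's theorem, applied from a typical starting point of each, would contradict this coupling. By ergodic decomposition, $\hat\mu$ is therefore unique up to scale. Equation (9) and the total mass of $\mu$ then determine $\mu$.

**Lower bound and closed form.** Taking total masses in (9) gives $\int|x|\,d\mu\ge\sqrt{2/\pi}\,\sigma$. This implies the lower bound in Proposition 2.

If $Z^+=\{z\}$, the chain is $X_{n+1}^2=\xi^2X_n^2+2\sigma^2E$ with $E$ standard exponential. Its invariant law is that of $X=\sigma(2\sum_nE_n\Lambda_n^2)^{1/2}$. By (9), $\mu$ has no atom at $0$. Hence $\int x\,d\mu=1/\mathbb E[1/X]$, which gives the stated formula.

**Upper bound.** For $j\ge1$, let group $j$ consist of those $z\in Z^+$ with $2^{-j}<z-y\le2^{1-j}$. Let $n_j$ be its prior mass, so that $\sum_jn_j=\sigma^2$. Put

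$$X_j=\frac{2^{-j}}\sigma\sum_{z\in\text{group }j}x_z,\qquad w_j=\frac{X_j}{1+X_j},\qquad k_j=\frac{2^{-j}|x|}\sigma.$$

During waits, $f=\log(1+X_j)$ grows at rate at most $2^{-j}n_j/\sigma$. Let $\bar z$ be the $x$-weighted mean of the group. Because $\ell_z$ is affine in $z$, a test multiplies $1+X_j$ by $\ell_{y+w_j(\bar z-y)}(Y)/\ell_y(Y)$. So $f-\mathsf Pf$ is a KL divergence, and Pinsker's inequality gives $f-\mathsf Pf\ge2\cdot4^{-j}w_j^2$.

By a cutoff and the finite first moment, (3) extends to bounded $C^1$ functions with bounded gradient. Apply it to $\varphi_R(f)$, where $\varphi_R$ is bounded, concave, nondecreasing, $C^1$, and equal to the identity on $[0,R]$. Concavity gives $\varphi_R(f)-\mathsf P\varphi_R(f)\ge\varphi_R'(f)(f-\mathsf Pf)$. Letting $R\to\infty$ yields

$$\int k_jw_j^2\,d\mu\le\frac{n_j}{2\sigma^2}.$$

Pointwise, $X_j\le4k_jw_j^2+\min(k_j,1/k_j)$. This follows from $X_j\le k_j$ if $X_j\ge1$ or $k_j\le1$, and from $X_j\le k_jX_j^2+1/k_j$ otherwise. The $k_j$ form a dyadic sequence, so $\sum_j\min(k_j,1/k_j)\le4$. Therefore

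$$\rho_a^{\mathrm{PS}}\le2\sigma\int\sum_jX_j\,d\mu\le2\sigma(2+4)=12\sigma.$$

### E.2 Convergence

We suppress $t$ and write $H=H_{t-1}$. Let $\alpha_a=\mathbb P(a^*(\theta)=a\mid H)$ and $\alpha_a'=\mathbb P(A=a\mid H)$.

**Step 1: basic estimates.** For TS, $\alpha'=\alpha$. For PS, $\alpha'$ is the conditional law of a maximizer of $\bar\theta=\mathbb E[\theta\mid H,R_{t+1:\infty}]$. By (4), $\mathbb E\|\bar\theta-\theta\|_2^2=O(\delta)$. The two vectors have the same maximizer when $\|\bar\theta-\theta\|_\infty<g/2$. So for both agents,

$$\mathbb E|\alpha_a'-\alpha_a|=O(\delta).\tag{10}$$

By Pinsker's inequality, selecting $a$ yields at least $2\,\mathrm{Var}(\theta_a\mid H)\ge g^2e_a/2$ nats of information about the means. The total information is at most the entropy of $\theta_{1:T}$, which is $O(\delta T)$. With (10), this gives

$$\langle\alpha_ae_a\rangle=O(\delta).\tag{11}$$

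For $w\in Z_b$, we have $\mathbb P(V=w\mid H)\le\min(\alpha_b,p_b(w))$ and $\mathbb P(V<w\mid H)\le1-p_b(w)$. Since $p_b(w)(1-p_b(w))\le e_b$,

$$\big\langle\mathbb P(V=w\mid H)^2\,\mathbb P(V<w\mid H)\big\rangle=O(\delta).\tag{12}$$

**Step 2: a regret formula.** By (10) and conditional independence, the regret per timestep is

$$\sum_a\sum_{y,z\in Z_a}(z-y)\big\langle p_a(y)p_a(z)\,\mathbb P(V_{-a}<z\mid H)\big\rangle+O(\delta).$$

For $y\ne z$, one of the two values is not the mode. Hence $p_a(y)p_a(z)\mathbb P(V_{-a}<\min(y,z)\mid H)\le\alpha_ae_a$. By (11), only the case $y<V_{-a}<z$ contributes more than $O(\delta)$. Thus

$$\frac{\mathrm{Regret}(T;\pi)}T=\sum_a\sqrt{q_a}\sum_{y<v}\Big\langle\mathbf 1_{\mathcal E}\sum_{z>v}(z-y)x_z\Big\rangle+O(\delta),\tag{13}$$

where $\mathcal E=\{\theta_a=y,V_{-a}=v\}$ and $x_z=p_a(z)/\sqrt{q_a}$ for $z\in Z^+$.

Fix such a triple $(a,y,v)$ with $\mathbb P(\mathcal E)>0$ and $Z^+\ne\emptyset$, and drop the subscript $a$. Let $G=\mathbb P(V_{-a}=v\mid H)$ and $P_{\mathcal E}=\mathbb P(\mathcal E\mid H)=p(y)G$. Let $m$ be the posterior mean of $\theta_a$. Note that $\alpha\ge Gp(z)$ for $z\in Z^+$.

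**Step 3: uniform integrability.** We claim that for $z\in Z^+$ and $R\ge1$,

$$\langle\mathbf 1_{\mathcal E}\,x_z\mathbf 1\{x_z>R\}\rangle\le C/\sqrt R+o(1).\tag{14}$$

If $e\ge g/2$ or $z$ is the mode, then $p(y)\le2e/g$. By (11), these histories contribute $O(\delta/\sqrt q)=o(1)$.

Let $\mathcal B$ be the set of remaining histories with $x_z\ge1$. On $\mathcal B$ we have $|z-m|\ge g/2$. Consider $\Phi=(p(z)+\sqrt q)^{1/2}$. A transition raises $\Phi$ by at most $q^{3/4}$. With $w=x_z/(1+x_z)$, an observation multiplies it in expectation by

$$\sum_r\sqrt{\ell_m(r)\,\ell_{m+w(z-m)}(r)}\le1-\tfrac12w^2(z-m)^2.$$

Telescoping and (10) give $\langle\alpha\sqrt{p(z)}\,\mathbf 1_{\mathcal B}\rangle\le Cq^{3/4}$. Hence $\langle Gx_z^{3/2}\mathbf 1_{\mathcal B}\rangle\le C$, which proves (14).

In particular, the regret per timestep is $O(\sqrt\varepsilon)$. Selecting $a$ on $\mathcal E$ costs at least $g$, so $\langle\mathbf 1_{\mathcal E}\alpha'\rangle=o(1)$.

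**Step 4: the limiting equation.** Let $f$ be compactly supported and $C^1$. The events $\mathcal E_t$ and $\mathcal E_{t+1}$ differ with probability at most $Q$. So telescoping $\mathbf 1_{\mathcal E_t}f(x_t)$ gives

$$\langle\mathbf 1_{\mathcal E_t}(f(x_{t+1})-f(x_t))\rangle=O(\varepsilon).$$

A transition changes $f$ by $\sqrt q\,(\nu^+\!\cdot\nabla f+o(1))$, uniformly in $x$. Given $H$ and $\mathcal E$, an observation occurs with probability $\alpha'$. It multiplies $x_z$ by $\ell_z(Y)/\ell_m(Y)$, where $Y\sim\mathrm{Bernoulli}(y)$.

Replacing $m$ by $y$ here rescales the whole vector, and changes the value of $f$ by at most $C|m-y|\le C(1-p(y))$. This error is negligible, since $\langle\mathbf 1_{\mathcal E}\alpha(1-p(y))\rangle\le\langle\alpha e\rangle=o(\sqrt q)$. Using (10) and $\langle\mathbf 1_{\mathcal E}\alpha'\rangle=o(1)$, we obtain

$$\Big\langle\mathbf 1_{\mathcal E}\Big[\nu^+\!\cdot\nabla f+\frac\alpha{\sqrt q}(\mathsf Pf-f)\Big]\Big\rangle=o(1).\tag{15}$$

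It remains to replace $\alpha/\sqrt q$ by $|x|$. We have $|\mathsf Pf-f|\le C\min(1,|x|)$ and

$$\Big|\frac\alpha{\sqrt q}-|x|\Big|\le|x|\,\mathbb P(V>v\mid H)+\frac{\min(\alpha,\mathbb P(V<v\mid H))}{\sqrt q}.$$

For the first term, note that $P_{\mathcal E}\le\mathbb P(V<w\mid H)$ for every $w>v$. So (12) and the Cauchy–Schwarz inequality give $\langle P_{\mathcal E}\,\mathbb P(V>v\mid H)\rangle=o(1)$. By (14), this term contributes $o(1)$.

For the second term, we split the histories into three classes.

- If $P_{\mathcal E}>\varepsilon^{1/8}$, use $P_{\mathcal E}\le\varepsilon^{-1/8}\mathbb P(V=v\mid H)^2$ and (12). The contribution is $O(\varepsilon^{-5/8}\delta)$.
- If the mode lies in $Z^+$, use $P_{\mathcal E}\le e$ and (11). The contribution is $O(\varepsilon^{-1/2}\delta)$.
- Otherwise $P_{\mathcal E}\le\varepsilon^{1/8}$ and $|x|\le e/\sqrt q$. By (11), the contribution is $O(\varepsilon^{-7/8}\delta)$.

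All three are $o(1)$, so (15) holds with $|x|$ in place of $\alpha/\sqrt q$.

By (14), the time-averaged laws of $x$ given $\mathcal E$ are tight and uniformly integrable along any sequence with $\varepsilon\to0$ and $T\ge1/\varepsilon$. Every limit point has a finite first moment and satisfies (3). This proves existence, and Section E.1 shows that the limit is unique. Passing to the limit in (13) proves Theorem 2. ∎

## F Worst-Case and Uniform Priors: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Independence gives $\mathbb E\,\nu_a((V_{-a},1])=\mathbb P(a^*(\theta)=a)$. The first upper bound follows from Proposition 2 and Jensen's inequality. The second follows from the Cauchy–Schwarz inequality.

For the lower bound, give an action with the smallest $\lambda_a$ the constant mean $1/2$. Let $S\ge\frac12\sum_a\lambda_a$ be the sum of the other rates. Give each other action one value below $1/6$ and one above $5/6$, all distinct, with probability $\lambda_a/(2S)$ on the high value.

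With probability at least $1/2$, all of these actions are low. In that state, Lemma 2 gives $\rho_a\ge\frac13\sqrt{\lambda_a/S}$ for each of them. Therefore $c_*\ge\sqrt S/6\ge\frac19\sqrt{\sum_a\lambda_a}$. ∎

**Proof of Theorem 4.** Condition on $V_{-a}=v$, and consider the case $\theta_a<v$ and $Z^+\ne\emptyset$. Then $U\le(1-v+1/K)^2$. Since $\gamma\le\Delta$, Lemma 2 gives $\rho_a\le4\sqrt{U/\Delta}$.

The gap $\Delta$ takes each value $i/K$ with probability at most $1/K$, and $\frac1K\sum_{i=1}^K\sqrt{K/i}\le2$. Also $\mathbb E[1-V_{-a}]\le2/K$, by comparison with the maximum of $K-1$ uniform variables. Hence $\mathbb E\rho_a\le24/K$ and $c_*\le24$.

With probability $(1-1/K)^{K-1}\ge1/e$, no action other than $a$ is at its top value. On this event $\sigma^2\ge1/K$. The same comparison shows that the conditional mean of $V_{-a}$ is at least $1-3/K$, while $\mathbb E\theta_a\le\frac12+\frac1{2K}$. For $K\ge14$, the conditional mean of $(V_{-a}-\theta_a)_+$ is therefore at least $1/4$. Proposition 2 gives

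$$c_{\mathrm{PS}}\ge\frac K{4e}\sqrt{\frac2{\pi K}}\ge\frac{\sqrt K}{14}.\qquad∎$$

## G All Learning Targets: Proof of Theorem 5

We have $c_*>0$. Use the notation of Appendix B. Let $c=a^*(s^\circ)$, which differs from $a^\circ$. Put

$$P^\circ=\mathbb P(\theta=s^\circ),\qquad b_t=\mathbb P(a^*(\theta_t)\ne c\mid H_{t-1}).$$

**A sampling agent leaves $c$ slowly.** Let $A'$ be the action that the agent would select if its sample were the true $\chi_t$. Given $H_{t-1}$, it has the same law as $A_t$. Definition 2 gives $\mathbb E[R_t\mid H_{t-1},\chi_t]=\mathbb E[\theta_t\mid H_{t-1},\chi_t]$. Hence

$$0\le\mathbb E[\theta_{t,A'}-\theta_{t,c}\mid H_{t-1}]\le b_t-g\,\mathbb P(A'\ne c,\ a^*(\theta_t)=c\mid H_{t-1}).$$

It follows that

$$\mathbb P(A_t\ne c\mid H_{t-1})\le2b_t/g.\tag{16}$$

**The posterior is often confident.** We may assume that the regret is at most $2c_*\sqrt\varepsilon\,T$. Then at least half of the timesteps $t\le T$ have expected regret at most $4c_*\sqrt\varepsilon$. Fix such a $t$.

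Its expected regret is at least $g\,\mathbb E[b_t(1-b_t)]$. With $M_1=8c_*/(gP^\circ)$, we obtain

$$\mathbb P(\theta_t=s^\circ,\ b_t>M_1\sqrt\varepsilon)\le\frac{\mathbb E[b_t(1-b_t)]}{M_1\sqrt\varepsilon}\le\frac{P^\circ}2.$$

**Long waits have positive probability.** Consider an auxiliary agent that agrees with the given one before time $t$ and always selects $c$ from then on. For it, $b_i+Q(t+W'-i)$ is a nonnegative supermartingale on $t\le i\le t+W'$, and $QW'\le C\sqrt\varepsilon$. By the maximal inequality, there is a constant $M_2$ such that the event

$$\theta_t=s^\circ,\qquad b_i\le M_2\sqrt\varepsilon\ \text{ for all }t\le i<t+W'$$

has probability at least $P^\circ/4$ under the auxiliary agent.

Posteriors are the same functions of the history under both agents. The probability of any such trajectory under the sampling agent is its auxiliary probability times $\prod_i\mathbb P(A_i=c\mid H_{i-1})$. By (16),

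$$\mathbb P(\mathcal G_t)\ge\frac{P^\circ}4\Big(1-\frac{2M_2\sqrt\varepsilon}g\Big)^{W'}\ge\zeta$$

for small $\varepsilon$, where $\zeta>0$ depends only on the priors and the $\lambda_a$.

So $\langle\mathbf 1_{\mathcal G}\rangle\ge\zeta/2$. Lemma 4 now gives the theorem with $c'=\min\big(2c_*,\ c_*+\zeta\sqrt{\lambda_{a^\circ}}/2\big)$. ∎
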